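# Separating Bin Packing Capacity Constraints Is Strongly $\Sigma_2^P$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capacity constraints are the basic cutting planes for the capacitated vehicle routing problem. Lodi, Ralphs and Woeginger studied the version whose right-hand side is given by an optimal bin packing, and proved that finding a *maximally* violated constraint is $\Sigma_2^P$-hard. Their reduction uses exponentially large demands and a point that already violates the degree equations and the subtour elimination constraints.

We prove that deciding whether *any* constraint of the class is violated is $\Sigma_2^P$-complete in the strong sense. This holds even if at most three customers fit into a vehicle and the point is half-integral and satisfies the degree equations and all rounded capacity constraints. Deciding whether the associated linear programming bound reaches a given value is also strongly $\Sigma_2^P$-complete, even for metric costs. Both results extend to the stronger constraints of Cornuéjols and Harche. In the other direction, for points that satisfy the degree equations and variable bounds, the bin packing constraints can be separated in polynomial time if the point is integral or if at most two customers fit into a vehicle. With unary demands, polynomial time also suffices for any fixed fleet size, and for separation up to any fixed relative error.

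## 1 Introduction

An instance of the *Capacitated Vehicle Routing Problem* (CVRP) has a depot $0$, customers $N=\{1,\dots,n\}$, and $k$ vehicles of integer capacity $K$. Customer $i$ has an integer demand $d_i$ with $1\le d_i\le K$. Let $E$ be the edge set of the complete graph on $N\cup\{0\}$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. For a vector $a$ and an index set $I$, we write $a(I)=\sum_{i\in I}a_i$. The standard formulation minimizes a cost $c^\top x$ over the integer points of the polytope $\mathcal P$ given by

$$
\begin{aligned}
&x(\delta(0))=2k,\qquad x(\delta(i))=2 &&(i\in N),\\
&0\le x_{0i}\le 2,\qquad 0\le x_{ij}\le 1 &&(i,j\in N,\ i\ne j),
\end{aligned}\tag{1}
$$

subject to the capacity constraints

$$x(\delta(S))\ge 2b(S)\qquad (S\subseteq N).\tag{2}$$

Throughout, $b(S)$ is the smallest number of bins of size $K$ that hold the demands of $S$. Following Lodi et al. [2014], we call (2) the *strengthened generalized subtour elimination constraints* (strengthened GSECs). Their *closure* is

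$$\mathcal P_b=\{x\in\mathcal P\mid x\text{ satisfies (2)}\}.$$

For a feasible instance, the constraints with $|S|\le1$ or $S=N$ follow from (1), so it does not matter whether they are listed.

This paper determines the complexity of separation and optimization over $\mathcal P_b$. We first recall the related classes of inequalities and what is known about them.

### 1.1 Capacity Constraints

Replacing $b(S)$ by $d(S)/K$ gives the *fractional* capacity constraints, which can be separated by a minimum cut computation [McCormick et al., 2003]. Replacing it by $\lceil d(S)/K\rceil$ gives the *rounded* capacity constraints. Diarrassouba [2017] proved that their separation is strongly *NP*-hard, but a violated one is still easy to verify.

One can also increase the right-hand side. For a feasible instance, Cornuéjols and Harche [1993] replace $b(S)$ by the minimum number $R(S)$ of routes that visit $S$ in a feasible solution of the whole instance. Clearly $R(S)\ge b(S)$. We call the resulting inequalities the *global* capacity constraints.

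### 1.2 The Polynomial Hierarchy

The class $\Sigma_2^P$ consists of the decision problems solvable in nondeterministic polynomial time with an *NP* oracle [Stockmeyer, 1977]. A problem is *strongly* $\Sigma_2^P$-complete if it remains complete when its numbers are written in unary. If a $\Sigma_2^P$-hard problem lies in *NP* or in *co-NP*, then the polynomial hierarchy collapses to its first level. All our completeness results are with respect to polynomial-time many-one reductions.

McLoughlin [1984] proved that a quantified form of three-dimensional matching is complete for the second level of the hierarchy. Grüne et al. [2026] give general completeness theorems for adversarial versions of many problems in *NP*, including bin packing. In such problems, the admissible moves of the first player are prescribed by the input. In our setting, the first player may choose any subset of the customers, and this is the main difficulty.

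### 1.3 Separation and Maximal Violation

The *separation problem* asks for a constraint (2) violated by a given rational point $\hat x\in\mathcal P$, or for the answer that there is none. Its decision version is the *non-membership problem*: is $\hat x\notin\mathcal P_b$? The *maximally violated valid inequality problem* (MVVIP) asks for a set attaining

$$V(\hat x)=\max_{S\subseteq N}\ \{2b(S)-\hat x(\delta(S))\}.$$

The empty set shows that $V(\hat x)\ge0$, and non-membership is the question whether $V(\hat x)>0$. For several classical families, the analogous question is *NP*-complete. Examples are split cuts [Caprara and Letchford, 2003] and comb inequalities, the latter even at half-integral points [Finet and Drouin-Touchette, 2026].

The closest earlier result is Theorem 1 of Lodi et al. [2014], which states that the MVVIP for (2) is $\Sigma_2^P$-hard. That paper also describes the result as one about separation. Its reduction, however, uses a vector outside $\mathcal P$ that has cuts of weight zero. A violated constraint is therefore always at hand, and the hardness lies in comparing $V(\hat x)$ with a positive threshold. Moreover, the demands are exponentially large and fit into three bins. We show in Section 3 that no construction with a bounded number of bins can make non-membership $\Sigma_2^P$-hard, unless the hierarchy collapses.

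### 1.4 Overview

Section 2 states the completeness results and their consequences. Section 3 treats the easier cases, which show that half-integrality and three customers per vehicle cannot be replaced by integrality or by two customers per vehicle (unless $P=NP$). Section 4 contains the reductions, and Section 5 concludes.

## 2 The Complexity of the Closure

### 2.1 Separation

Our main result is the following.

**Theorem 1** *Deciding whether a point $\hat x\in\mathcal P$ violates a strengthened GSEC is $\Sigma_2^P$-complete. It remains so under all of the following restrictions together:*

1. *the demands and the capacity are written in unary, and $K/4<d_i<K/2$ for all $i\in N$;*
2. *the CVRP instance is feasible;*
3. *$2\hat x$ is integral, and $\hat x_{ij}\in\{0,\frac12\}$ for all distinct $i,j\in N$;*
4. *$\hat x$ satisfies all rounded capacity constraints.*

*The same holds for the global capacity constraints.*

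A solution of the MVVIP decides non-membership, so Theorem 1 contains the theorem of Lodi et al. [2014]. The proof is postponed to Section 4. The next corollary shows that the obstacle to a single-level formulation persists if one gives up maximal violation altogether.

**Corollary 1** *The following statements hold even under restrictions 1–4.*

*(a) Unless the polynomial hierarchy collapses to its first level, one cannot construct in polynomial time a mixed integer linear program (MILP) that is feasible exactly when $\hat x$ violates a strengthened GSEC.*

*(b) Unless $\Sigma_2^P=P^{NP}$, no polynomial-time algorithm with an NP oracle approximates $V(\hat x)$ within any multiplicative factor, or with additive error less than $1/2$.*

**Proof.** Feasibility of an MILP is in *NP*, which gives (a). By restriction 3 and the degree equations, $\hat x(\delta(S))$ is an integer for all $S$. Hence $V(\hat x)$ is either zero or at least one, and either kind of approximation distinguishes the two cases. ■

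### 2.2 Optimization

The lower bound supplied by the strengthened GSECs is

$$z_b=\min\{c^\top x\mid x\in\mathcal P_b\}.$$

The equivalence of separation and optimization [Grötschel et al., 1988] transfers hardness to this problem under oracle reductions and for general costs. Our construction gives a more precise statement directly.

**Theorem 2** *Deciding whether $z_b\ge\theta$ for a given integer $\theta$ is $\Sigma_2^P$-complete. It is $\Sigma_2^P$-hard to distinguish $z_b\ge\theta$ from $z_b\le\theta-2$, even under restrictions 1 and 2 and with all costs in $\{2,3,4\}$. The same holds for the global capacity constraints.*

Costs in $\{2,3,4\}$ satisfy the triangle inequality. Note that the corresponding question for the *integer* optimum is in *co-NP*. Thus, unless the hierarchy collapses, the linear relaxation is harder than the integer program that it relaxes.

**Corollary 2** *Unless the polynomial hierarchy collapses to its first level, one cannot construct an MILP with optimal value $z_b$ in time polynomial in the input length and $K$.*

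**Proof.** For a maximization MILP, the statement $z_b\ge\theta$ would have short certificates. For a minimization MILP, the statement $z_b\le\theta-2$ would have short certificates. By Theorem 2, either implies the collapse. ■

## 3 Easier Cases

From now on, for a given $\hat x\in\mathcal P$, we write

$$g(S)=\tfrac12\hat x(\delta(S)).$$

We call $S$ *violated* if $g(S)<b(S)$, and say that $S$ *fits* if $d(S)\le K$.

**Theorem 3** *Consider the strengthened GSECs and a rational point $\hat x\in\mathcal P$.*

*(a) If $\hat x$ is integral, separation takes polynomial time.*

*(b) If no three customers fit together, separation takes polynomial time.*

*(c) For fixed $k$, non-membership is in co-NP, and separation takes polynomial time if $K$ is written in unary.*

*(d) For fixed $\varepsilon>0$, there is an algorithm that either finds a violated set or correctly reports that $b(S)\le(1+\varepsilon)g(S)$ for all $S\subseteq N$. It runs in polynomial time if $K$ is written in unary, and in polynomial time with an NP oracle otherwise.*

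We use four known facts.

* **(F1)** For $f\in\mathbb Q_+^N$, the function $g(S)-f(S)$ can be minimized by a minimum cut computation. Give the edges capacities $\hat x/2$, join a new source to each customer $i$ with capacity $f_i$, and take the depot as the sink.
* **(F2)** A rational submodular function can be minimized in oracle-polynomial time over the sets that have odd intersection with a given set [Grötschel et al., 1988, Section 10.4].
* **(F3)** If a graph with nonnegative edge weights has minimum cut weight $\lambda>0$, then for fixed $\rho$ the cuts of weight at most $\rho\lambda$ are polynomially many and can be listed in polynomial time [Karger and Stein, 1996; Nagamochi et al., 1997].
* **(F4)** For $I\subseteq N$, let $\mathrm{LP}(I)$ be the value of the configuration linear program for bin packing. In dual form, it is the maximum of $\sum_{i\in I}y(d_i)$ over the nonnegative functions $y$ on the demand values of $I$ whose sum is at most one on every multiset of such values with total at most $K$. There is an absolute constant $C_0$ with $b(I)\le \mathrm{LP}(I)+C_0\log^2(|I|+2)$ [Karmarkar and Karp, 1982].

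Blauth et al. [2023] observed that enumerating small cuts gives approximate separation of the rounded constraints. Parts (c) and (d) build on that idea. Part (d) also uses the treatment of small items due to Fernandez de la Vega and Lueker [1981]. The functions $f$ in parts (b) and (d) are variants of the dual feasible functions used for bin packing bounds; see Fekete and Schepers [2001].

**Proof.** (a) An integer point of $\mathcal P$ consists of $k$ routes and possibly some cycles that avoid the depot. Such a cycle, or an overloaded route, gives a violated set. If there is neither, then $\hat x$ is a feasible solution and satisfies (2).

(b) Call a customer *big* if its demand exceeds $K/2$. Let $\mathcal F$ consist of the indicator vector of the big customers and, for each demand value $\alpha\le K/2$, the vector

$$f^\alpha_i=\begin{cases}0&\text{if }d_i<\alpha,\\ 1/2&\text{if }\alpha\le d_i\le K-\alpha,\\ 1&\text{if }d_i>K-\alpha.\end{cases}$$

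We claim that $b(S)=\max_{f\in\mathcal F}\lceil f(S)\rceil$. A bin holds at most two customers, so its $f$-value is at most one. This proves "$\ge$".

For the converse, let $S$ contain $\beta$ big customers. Take a maximum matching between these and the other customers of $S$, where two customers are adjacent if they fit together. Suppose it leaves $u$ of the other customers unmatched. Then $b(S)\le\beta+\lceil u/2\rceil$. If $u=0$, the indicator vector attains this bound. Otherwise, the deficiency form of Hall's theorem gives a set $X\subseteq S$ of customers that are not big, with exactly $|X|-u$ big neighbors. Let $\alpha$ be the least demand in $X$. These neighbors are precisely the big customers of $S$ with demand at most $K-\alpha$. Therefore

$$f^\alpha(S)\ge\beta-\tfrac12(|X|-u)+\tfrac12|X|=\beta+u/2,$$

and the claim follows.

Consequently, $S$ is violated exactly when, for some $f\in\mathcal F$, either $g(S)-f(S)<0$, or $g(S)-f(S)<1/2$ and $S$ contains an odd number of customers with $f_i=1/2$. As $g-f$ is submodular, (F1) and (F2) find such a set if there is one.

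(c) We first describe how to check all sets with $g(S)\le\rho$ for a fixed integer $\rho$. Compute a minimum cut of $\hat x$. If its weight is less than two, the side without the depot is violated. Otherwise, list all sets with $g(S)\le\rho$ by (F3). For each of them, the condition $b(S)\le\lfloor g(S)\rfloor$ has a packing as a certificate. It can also be tested by dynamic programming over at most $(K+1)^\rho$ vectors of bin loads.

Take $\rho=k$. The list contains $N$, since $g(N)=k$. If no listed set is violated, every unlisted set satisfies $g(S)>k\ge b(N)\ge b(S)$. This proves both statements.

(d) Assume $\varepsilon\le1$, and put $m=\lceil3/\varepsilon\rceil$ and $\eta=1/m$. Choose an integer $\rho$ such that

$$\max\{1,\ C_0\log^2(m\gamma+2)\}\le\eta\gamma\qquad\text{for all }\gamma\ge\rho.$$

Call a customer *large* if $d_i>\eta K$. Now let $\mathcal F$ be the set of vectors $f\in\{0,\eta^2,2\eta^2,\dots,1\}^N$ such that $f$ vanishes outside the large customers, $d_i\le d_j$ implies $f_i\le f_j$, and $f(B)\le1$ whenever $B$ fits. There are at most $(n+1)^{m^2}$ monotone candidates. The last condition need only be tested on sets of fewer than $m$ large customers. Thus $\mathcal F$ can be listed in polynomial time.

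The algorithm checks all sets with $g(S)\le\rho$ as in (c), using dynamic programming or the oracle. It then uses (F1) to check that

$$g(S)\ge d(S)/K\quad\text{and}\quad g(S)\ge f(S)\qquad(S\subseteq N,\ f\in\mathcal F).$$

Both right-hand sides are at most $b(S)$, so any failed check gives a violated set.

Suppose that all checks succeed, and let $\gamma=g(S)>\rho$. The set $I$ of large customers in $S$ has $|I|\le m\gamma$. Let $y$ attain $\mathrm{LP}(I)$, and define

$$\bar y_i=\max\{y(d_j)\mid j\in I,\ d_j\le d_i\}\qquad(i\in N),$$

where an empty maximum is zero. If $B$ fits, replace each demand in $B$ by a demand that attains this maximum, dropping it if there is none. The resulting multiset has total at most $K$, so $\bar y(B)\le1$. Rounding $\bar y$ down to multiples of $\eta^2$ therefore gives some $f\in\mathcal F$, and

$$\mathrm{LP}(I)\le\bar y(I)\le f(S)+\eta^2|I|\le(1+\eta)\gamma.$$

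By (F4), $b(I)\le(1+2\eta)\gamma$. Insert the customers of $S\setminus I$ by first fit into an optimal packing of $I$. If a new bin is opened, then in the end all bins but one have load above $(1-\eta)K$. In that case there are at most $\gamma/(1-\eta)+1\le(1+3\eta)\gamma$ bins. In both cases, $b(S)\le(1+\varepsilon)\gamma$. ■

The proof of (c) also works for arbitrary $k$ if $b(N)$ is bounded by a constant $\rho$. This justifies the claim at the end of Section 1.3.

## 4 Proof of Theorems 1 and 2

Lodi et al. [2014] encode existential variables by the choice of $S$ and universal variables by a packing of $S$. We keep this division of roles, but use a different construction, based on the following auxiliary problem.

**Problem:** BAD-SELECTION

**Instance:** Disjoint sets $A_0,A_1,\dots,A_t$ of *items*, with integer weights $w$ written in unary. The cardinality of $A_0$ is divisible by three, and $|A_i|=6$ for $i\ge1$. We have $w(A_i)=0$ for all $i\ge0$. No set of one or two items has weight zero.

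**Question:** For $Y\subseteq\{1,\dots,t\}$, put $A(Y)=A_0\cup\bigcup_{i\in Y}A_i$. Call $Y$ *bad* if $A(Y)$ cannot be partitioned into triples of weight zero. Is there a bad set?

Section 4.1 proves that this problem is hard. Sections 4.2 and 4.3 turn an arbitrary instance of it into a half-integral point, and bound $g(S)$ for every set $S$. Section 4.4 completes the proofs.

### 4.1 Hardness of the Auxiliary Problem

**Lemma 1** BAD-SELECTION *is $\Sigma_2^P$-hard, even on instances in which the complement of every bad set is bad.*

**Proof.** Consider a 3-CNF formula whose variables are divided into *outer* and *inner* ones. It is $\Sigma_2^P$-complete to decide whether some assignment of the outer variables has no satisfying extension [Stockmeyer, 1977; Wrathall, 1977].

*Step 1: A symmetric formula.* We use a standard form of the reduction to one-in-three satisfiability, which goes back to Schaefer [1978]. Add one new outer variable $y_*$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the three *quadruples*

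$$(y_*,\neg\ell_1,z_1,z_2),\qquad(y_*,\ell_2,z_2,z_3),\qquad(y_*,\neg\ell_3,z_3,z_4),$$

where $z_1,\dots,z_4$ are new inner variables private to the clause. A quadruple is satisfied if exactly two of its literals are true.

Let $y_*=1$. If $\ell_2$ is true, the three quadruples are satisfied by $z_2=z_3=0$, $z_1=\ell_1$, $z_4=\ell_3$. If $\ell_2$ is false, exactly one of $z_2,z_3$ must be true. The choice $z_2=1$ can be completed exactly when $\ell_1$ is true, and the choice $z_3=1$ exactly when $\ell_3$ is true. So the quadruples can be satisfied exactly when the clause holds.

Complementing all variables preserves satisfaction of a quadruple. Hence the outer assignments of the new system that have no satisfying extension are closed under complementation. Such an assignment exists exactly when one exists for the original formula.

Discard unused variables, and denote the outer variables, including $y_*$, by $y_1,\dots,y_t$. Each quadruple involves four distinct variables, at most two of them outer.

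*Step 2: Tokens and switches.* For the moment, items are integer vectors. Introduce a unit vector $\mathbf e_C$ for each quadruple $C$ and a unit vector $\mathbf e_v$ for each variable $v$. We define a multiset of items called *tokens*.

For each quadruple $C$, take two copies each of $\mathbf e_C$, $2\mathbf e_C$, $3\mathbf e_C$ and $4\mathbf e_C$.

Next, let $v$ be a variable that occurs in $C_1,\dots,C_r$. Let $\ell_j(a)\in\{0,1\}$ be the value of its literal in $C_j$ when $v=a$. Define

$$p_j(a)=(1+\ell_j(a))\,\mathbf e_{C_j},\qquad p_{r+j}(a)=(4-\ell_j(a))\,\mathbf e_{C_j}\qquad(1\le j\le r),$$

$$q_0=\mathbf e_v,\qquad q_j=q_{j-1}+p_j(1)-p_j(0)\qquad(1\le j\le2r).$$

The support of $q_j-\mathbf e_v$ is $\{C_1,\dots,C_j\}$ for $j\le r$, and $\{C_{j-r+1},\dots,C_r\}$ for $j\ge r$. So $q_{2r}=q_0$, and $q_0,\dots,q_{2r-1}$ are distinct. Take one token equal to each of these $2r$ vectors.

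No nonempty collection of tokens sums to zero. Indeed, a token of the variable $v$ makes the coordinate $v$ positive, and the tokens of the quadruples are nonnegative and nonzero.

The variable $v$ has $2r$ *switches* $(v,1),\dots,(v,2r)$. In state 1, switch $(v,j)$ *uses* the pair $p_j(1),q_{j-1}$. In state 0, it uses the pair $p_j(0),q_j$. The two pairs have the same sum. This ring of switches is a variant of the truth-setting component in the classical reduction to three-dimensional matching [Garey and Johnson, 1979].

Call a choice of states *exact* if the multiset of used vectors is the multiset of tokens. With indices modulo $2r$, the vector $q_j$ is used only by $(v,j)$ in state 0 and by $(v,j+1)$ in state 1. It is used exactly once if and only if these switches have the same state. In an exact choice, all switches of a variable therefore agree, and they define its truth value. Given such agreement, $2\mathbf e_C$ and $3\mathbf e_C$ are each used once per true literal of $C$, and $\mathbf e_C$ and $4\mathbf e_C$ once per false literal. Thus exact choices correspond to satisfying assignments.

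*Step 3: The sets $A_i$.* We give each switch four *auxiliary* items. Write $p,q$ for its pair in state 1 and $p',q'$ for its pair in state 0, so that $p+q=p'+q'$. The switches $(y_i,1)$, $1\le i\le t$, are called *controlled*, and all others *free*.

A free switch receives a private new unit vector $u$ and the auxiliary items

$$u,\qquad u+p-p',\qquad -u-p,\qquad -u-q'.$$

There are two ways to pair these so that $u$ cancels. One gives the sums $-p$ and $-q$. The other gives $-p'$ and $-q'$.

The controlled switch $(y_i,1)$ receives two private new unit vectors $u,u'$ and the auxiliary items

$$u,\qquad -u-p,\qquad u',\qquad -u'-q.$$

The set $A_i$ consists of these four items, one token equal to $p'$, and the token $q'$. These tokens are taken from the multiset of Step 2. Enough copies exist, since a quadruple contains at most two outer variables. All remaining tokens and auxiliary items form $A_0$.

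Each auxiliary item has exactly one nonzero private coordinate, equal to $\pm1$. It follows that no item is zero and no two items sum to zero. It also follows that every zero-sum triple consists of one token and two auxiliary items whose private coordinates cancel.

Consider a partition of $A(Y)$ into zero-sum triples. The auxiliary items of a free switch absorb the token pair of one of its states, and either state is possible. For $i\in Y$, the auxiliary items of $(y_i,1)$ absorb the pair of state 1. For $i\notin Y$, they are absent, and so is the pair of state 0. Hence such a partition exists if and only if there is an exact choice in which $(y_i,1)$ has state 1 precisely for $i\in Y$. By Step 2, $Y$ is bad if and only if the corresponding outer assignment has no satisfying extension.

We check the cardinalities and sums. Each $A_i$ with $i\ge1$ has six items and sum zero. There are eight switches per quadruple, and hence two tokens and six items per switch. So $|A_0|$ is divisible by six. The auxiliary items of each switch sum to $-(p+q)$. Over all switches, the vectors $q$ run through the tokens of the variables. The vectors $p$ sum to $\sum_C20\,\mathbf e_C$, because each of the four literals of $C$ contributes $5\mathbf e_C$. This is also the sum of the tokens of the quadruples. Therefore all items together sum to zero, and so does $A_0$.

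*Step 4: Small integer weights.* Let $\mathcal V$ be the set of nonzero vectors that are sums of at most three items. We choose a vector $\lambda$ with entries in $\{0,\dots,|\mathcal V|\}$ such that $\lambda^\top a\ne0$ for all $a\in\mathcal V$. Fix its entries in order. Each $a\in\mathcal V$ excludes at most one value, at the moment when its last nonzero coordinate is reached. So a permitted value always exists.

Give item $a$ the weight $\lambda^\top a$. A set of at most three items has weight zero exactly when its vectors sum to zero. Also, $w(A_i)=0$ by linearity. The dimension and $|\mathcal V|$ are polynomially bounded, and the entries of the items have absolute value at most four. Thus the weights can be written in unary in polynomial time. ■

### 4.2 The Routing Instance

Fix an instance of BAD-SELECTION with $t\ge1$. Put $Q=5\max_a|w_a|$ and $K=3Q$. Every item $a$ becomes a customer of demand $Q+w_a$. All other customers are *fillers*, of weight zero and demand $Q$. All demands lie strictly between $K/4$ and $K/2$. Thus any two customers fit together, no four do, and three fit exactly when their total weight is at most zero.

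We define a graph $\Gamma$ on the customers. It has three parts.

**The torus.** Let $L=|A_0|+3t+3$. Start with the $L\times L$ toroidal grid, whose vertices $(i,j)$ we call *hubs*. Indices are taken modulo $L$. Subdivide every edge once. For $1\le j\le L$, the *terminal* $\tau_j$ is the new vertex between $(j,j)$ and $(j,j+1)$. For $j=1,2,3$, also subdivide the edge between $\tau_j$ and $(j,j+1)$, and call the new vertex $\tau'_j$.

The resulting vertex set $T$ has $3L^2+3$ elements. Its edges are partitioned into $2L$ cycles, the rows and the columns, which we call *lines*. The terminal $\tau_j$ lies in row $j$. Identify $|A_0|$ of the terminals $\tau_4,\dots,\tau_L$ with the items of $A_0$. The other $3t$ of them are called *anchors*. All vertices of $T\setminus A_0$ are fillers.

**The paths.** For $i\ge1$, let $w_1\le\dots\le w_6$ be the weights in $A_i$. Arrange $A_i$ as a path $v_1v_2\cdots v_6$ with the weights

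$$w_5,\ w_3,\ w_1,\ w_2,\ w_4,\ w_6$$

in this order. Since

$$w_1+w_2+w_4\le w_1+w_3+w_5\le\tfrac12w(A_i)=0,$$

both $\{v_1,v_2,v_3\}$ and $\{v_3,v_4,v_5\}$ fit. Join each of $v_1,v_3,v_6$ to an anchor, so that every anchor is used exactly once overall. We call these the *anchor edges*.

**The padding.** Let $n_0=|T|+6t$, which is divisible by three. Add a set $D$ of $n_0$ fillers. Join two of them by an edge and leave the others isolated. The number of customers is $n=2n_0$.

The graph $\Gamma$ has maximum degree four. Define

$$\hat x_{ij}=\begin{cases}1/2&\text{if $ij$ is an edge of }\Gamma,\\0&\text{otherwise,}\end{cases}\qquad\quad \hat x_{0i}=2-\tfrac12\deg_\Gamma(i).$$

This vector satisfies the bounds and the customer degree equations in (1). Let $e(S)$ be the number of edges of $\Gamma$ inside $S$, and put $\sigma(S)=4|S|-3e(S)$. Then

$$g(S)=|S|-\frac{e(S)}2=\frac{|S|}3+\frac{\sigma(S)}6.\tag{3}$$

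For $Y\subseteq\{1,\dots,t\}$, let $S_Y=T\cup A(Y)$. We have $e(T)=4L^2+3$, so $\sigma(T)=3$. Each path adds six vertices and eight edges, which leaves $\sigma$ unchanged. Therefore

$$g(S_Y)=\frac{|S_Y|}3+\frac12\qquad\text{for every }Y,\tag{4}$$

and $|S_Y|/3$ is an integer. Finally, set

$$k=g(N)=\Big(\frac{n_0}3+\frac12\Big)+\Big(n_0-\frac12\Big)=\frac{2n}3.$$

This is an integer, and with this fleet size $\hat x\in\mathcal P$. Since $n/2+1\le k\le n$, the customers can be divided into exactly $k$ routes of one or two customers each. So the instance is feasible. The construction takes polynomial time and satisfies restrictions 1–3.

### 4.3 Bounding All Cuts

The next lemma shows that a subset of the torus pays either for the terminals it contains or for the items it omits. We will use the fact that a nonempty set $W$ inducing a forest has $\sigma(W)\ge|W|+3\ge4$.

**Lemma 2** *Every nonempty $W\subseteq T$ satisfies at least one of*

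$$\sigma(W)\ge\max\big\{4,\ 3\,|\{j\mid\tau_j\in W\}|\big\},\tag{5}$$

$$\sigma(W)\ge3+2\,|A_0\setminus W|.\tag{6}$$

**Proof.** Divide three units between the two ends of each torus edge. On an edge at a hub, the hub gets one unit and the other end gets two. On an edge $\tau_j\tau'_j$, the terminal gets one unit and $\tau'_j$ gets two. Every vertex receives four units in total, except that $\tau_1,\tau_2,\tau_3$ receive three.

Consider the edges of row $j$ and column $j$ that have exactly one end in $W$. Let $\kappa_j$ be the number of units that vertices of $W$ receive from these edges. Counting all units received by $W$ gives

$$\sigma(W)=|W\cap\{\tau_1,\tau_2,\tau_3\}|+\sum_{j=1}^L\kappa_j.\tag{7}$$

Call a line *split* if it meets both $W$ and $T\setminus W$. A split line has at least two edges leaving $W$, so it contributes at least two units to (7).

Suppose first that $W$ contains no entire line. Let $\tau_j\in W$, so that row $j$ is split. If $(j,j)\in W$, then column $j$ is also split, and $\kappa_j\ge4$. Otherwise, the edge from $\tau_j$ to $(j,j)$ contributes two units, and another edge of row $j$ contributes at least one. In both cases $\kappa_j\ge3$. Moreover, $\sigma(W)\ge4$, because either $W$ contains a hub and two lines are split, or $W$ induces a forest. This proves (5).

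Suppose now that $W$ contains an entire line, and let $\tau_j\notin W$. If row $j$ meets $W$, it is split. If it does not, then the line contained in $W$ is a row, because every column meets row $j$. Column $j$ meets both of these rows, so it is split. In both cases $\kappa_j\ge2$. Thus every item of $A_0\setminus W$ accounts for at least two units in (7). Each of $\tau_1,\tau_2,\tau_3$ accounts for at least one further unit, whether or not it lies in $W$. This proves (6). ■

We also need a simple packing bound. Suppose that a set $U$ of customers is the disjoint union of some fitting triples, some fillers, and $h$ further items. Then

$$b(U)\le\Big\lceil\frac{|U|}3+\frac h6\Big\rceil.\tag{8}$$

To see this, give each triple its own bin, and pack the fillers in threes and the further items in pairs. The expression inside the ceiling charges $1$ per triple, $1/3$ per filler and $1/2$ per further item, so it charges exactly one for each of these bins. At most two fillers and one item remain. A nonempty remainder fits into one bin unless it has three customers. In that case two bins suffice, and its charge is $7/6$.

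**Lemma 3** *For every $S\subseteq N$, either $g(S)\ge b(S)$, or there is a set $Y\subseteq\{1,\dots,t\}$ with*

$$g(S)\ge\frac{|A(Y)|}3+b(S\setminus A(Y)).\tag{9}$$

**Proof.** Assume $S\neq\emptyset$. Put $W=S\cap T$ and $B_i=S\cap A_i$ for $i\ge1$. Let $\pi_i$ be the number of maximal subpaths formed by $B_i$. Let $a_i$ be the number of anchor edges between $B_i$ and $W$. The set $B_i$ spans $|B_i|-\pi_i$ edges, so

$$\sigma(S)=\sigma(W)+\sigma(S\cap D)+\sum_{i=1}^t\sigma_i,\qquad\text{where }\ \sigma_i=|B_i|+3\pi_i-3a_i.\tag{10}$$

The padding induces a forest. Hence $\sigma(S\cap D)$ is zero if $S\cap D=\emptyset$, and at least four otherwise. By (3), $2g(S)$ is an integer, so

$$\lfloor g(S)\rfloor\ge g(S)-\frac12=\frac{|S|}3+\frac{\sigma(S)-3}6.\tag{11}$$

*Case 1: $W$ is empty or satisfies (5).* Let $h$ be the number of items in $S$. We claim that $\sigma(S)\ge h+3$. The items of $A_0$ and the anchors are distinct terminals, so

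$$\sigma(W)\ge3|W\cap A_0|+3\sum_ia_i.$$

If some $B_i$ is nonempty, then (10) gives

$$\sigma(S)\ge3|W\cap A_0|+\sum_i(|B_i|+3\pi_i)\ge h+3.$$

If all $B_i$ are empty, then $h=|W\cap A_0|$, and one of $W$ and $S\cap D$ is nonempty. Therefore $\sigma(S)\ge\max\{4,3h\}\ge h+3$, and the claim holds.

By (11), the integer $\lfloor g(S)\rfloor$ is at least $|S|/3+h/6$. Now (8) gives $g(S)\ge b(S)$.

*Case 2: $W$ satisfies (6).* Let $Y=\{i\ge1\mid B_i=A_i\}$ and $U=S\setminus A(Y)$. For $i\in Y$, we have $\sigma_i\ge6+3-9=0$.

Let $i\notin Y$. No subpath of $B_i$ contains both $v_1$ and $v_6$. A subpath that meets two anchor edges therefore contains $v_3$, together with $v_1$ or $v_6$. There is at most one such maximal subpath, and it contains one of the fitting triples $\{v_1,v_2,v_3\}$ and $\{v_3,v_4,v_5\}$. If this subpath exists, set the triple aside; then $a_i\le\pi_i+1$ and $\sigma_i\ge|B_i|-3$. If it does not exist, then $a_i\le\pi_i$ and $\sigma_i\ge|B_i|$.

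Let $h$ be the number of items of $U$ that have not been set aside. We have shown that $\sum_i\sigma_i\ge h$. With (6) and (10), this gives

$$\sigma(S)\ge3+2|A_0\setminus S|+h.$$

Since $|S|+|A_0\setminus S|=|A(Y)|+|U|$, inequality (11) yields

$$\lfloor g(S)\rfloor-\frac{|A(Y)|}3\ \ge\ \frac{|U|}3+\frac h6.$$

The left-hand side is an integer, so by (8) it is at least $b(U)$. This is (9). ■

### 4.4 Completing the Reductions

**Lemma 4** *The point $\hat x$ satisfies all rounded capacity constraints. If there is no bad set, then $\hat x\in\mathcal P_b$. If $Y$ is bad, then $b(S_Y)\ge|S_Y|/3+1$, and $S_Y$ is violated.*

**Proof.** For the first two statements, Lemma 3 leaves only the sets $S$ that satisfy (9) for some $Y$. Since $d(A(Y))=K|A(Y)|/3$, the right-hand side of (9) is an integer that is at least $d(S)/K$. This proves the rounded constraint. If $Y$ is not bad, then $A(Y)$ can be packed into $|A(Y)|/3$ bins, so the right-hand side of (9) is at least $b(S)$.

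For the last statement, note that $d(S_Y)=K|S_Y|/3$. In a packing of $S_Y$ into $|S_Y|/3$ bins, every bin would hold a triple of weight zero. No set of one or two items has weight zero, so each such triple consists entirely of items or entirely of fillers. The packing would thus partition $A(Y)$ into triples of weight zero, which is impossible if $Y$ is bad. The violation follows from (4). ■

**Lemma 5** *In the constructed instance, a point $x\in\mathcal P$ satisfies all global capacity constraints if and only if $x\in\mathcal P_b$.*

**Proof.** One direction follows from $R(S)\ge b(S)$. For the other, let $x\in\mathcal P_b$ and $S\subseteq N$, and put $m=\max\{b(S),\,k-|N\setminus S|\}$. Any two customers fit together, so $b(S)+b(N\setminus S)\le n/2+1\le k$. Together with $k\le n$, this gives

$$b(S)\le m\le|S|,\qquad b(N\setminus S)\le k-m\le|N\setminus S|.$$

By splitting bins, we can serve $S$ with exactly $m$ routes and $N\setminus S$ with exactly $k-m$ routes. Hence $R(S)\le m$.

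The degree equations give $2k=x(\delta(N))\le x(\delta(S))+2|N\setminus S|$. Combining this with (2), we obtain $x(\delta(S))\ge2m\ge2R(S)$. ■

**Proof of Theorem 1.** For membership in $\Sigma_2^P$, guess $S$ and use an *NP* oracle to verify that $b(S)>\lfloor g(S)\rfloor$. The same works for $R(S)$. By Lemma 4, the constructed point lies outside $\mathcal P_b$ exactly when a bad set exists, so hardness follows from Lemma 1. Restrictions 1–3 were checked in Section 4.2, and restriction 4 is part of Lemma 4. Lemma 5 gives hardness for the global constraints. ■

**Proof of Theorem 2.** We have $z_b\ge\theta$ exactly when the convex set $\{x\in\mathcal P\mid c^\top x<\theta\}$ and the half-spaces (2) have no common point. By Helly's theorem, at most $|E|+1$ of the half-spaces suffice to show this. Guess them, compute their right-hand sides with an *NP* oracle, and solve the resulting linear program. This proves membership in $\Sigma_2^P$, also for the global constraints.

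For hardness, apply our construction to an instance from Lemma 1 in which the bad sets are closed under complementation. For a set $Y$ with complement $\bar Y$, let $c^Y$ be the sum of the incidence vectors of $\delta(S_Y)$ and $\delta(S_{\bar Y})$. Both sets contain $T$, neither meets $D$, and each $A_i$ with $i\ge1$ lies in exactly one of them. On the support of $\hat x$, we therefore have

$$c^Y_e=\begin{cases}2&\text{if $e$ joins the depot to }T,\\ 1&\text{if $e$ is an anchor edge or joins the depot to some $A_i$ with }i\ge1,\\ 0&\text{otherwise.}\end{cases}$$

These values do not depend on $Y$. Let $c'$ take these values on the support of $\hat x$, and the value two elsewhere. Then $c'\ge c^Y$ for every $Y$. Put

$$M=\frac{|S_Y|+|S_{\bar Y}|}3=\frac{2|T|+6t}3.$$

If there is no bad set, then $\hat x\in\mathcal P_b$, and (4) gives $c'^\top\hat x=2M+2$. If $Y$ is bad, so is $\bar Y$. By Lemma 4, every $x\in\mathcal P_b$ then satisfies

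$$c'^\top x\ge x(\delta(S_Y))+x(\delta(S_{\bar Y}))\ge2b(S_Y)+2b(S_{\bar Y})\ge2M+4.$$

Finally, $x(E)=n+k$ for all $x\in\mathcal P$. Set $c_e=c'_e+2\in\{2,3,4\}$ and $\theta=2M+4+2(n+k)$. Then $z_b\ge\theta$ if a bad set exists, and $z_b\le\theta-2$ otherwise. By Lemma 5, the global constraints give the same bound. ■

## 5 Conclusions

The second-level hardness of the strengthened GSECs is a property of their closure. It does not depend on asking for maximal violation, on large demands, or on points that the usual weaker constraints would already cut off. It appears as soon as the point may be half-integral and a vehicle may serve three customers. On the other hand, Theorem 3(d) shows that it is confined to constraints whose relative violation is small.

Two questions remain. Our reduction distinguishes violation zero from violation at least one, and we do not know whether $\Sigma_2^P$-hardness persists for every constant additive gap at points that satisfy the rounded constraints. We also do not know whether it persists when the point must be a vertex of the relaxation defined by those constraints.
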